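# A Short Convergence Proof for an Inertial Subgradient Extragradient Method for Strongly Pseudomonotone Equilibrium Problems in Real Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kumam and Muangchoo showed that a relaxed inertial subgradient extragradient method with diminishing, non-summable step sizes converges strongly for solvable equilibrium problems whose bifunction is strongly pseudomonotone, of Lipschitz type, and convex and subdifferentiable in its second variable. We give a short, self-contained proof of this theorem. A single affine identity and the triangle inequality replace the usual quadratic energy: they show that a line segment attached to the current iterate lies in a shrinking ball around the solution. The proof also gives a convergence rate and does not need the inertial parameters to be monotone. We state explicitly three assumptions that the original proof uses tacitly. They concern the size of the relaxation parameters, the domain of the Lipschitz-type condition and the choice of subgradient. Examples show that the first two cannot simply be omitted.

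**Keywords:** equilibrium problem; strongly pseudomonotone bifunction; inertial method; subgradient extragradient method; variational inequalities

## 1. Background

Let $\mathcal K$ be a non-empty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$. The *equilibrium problem* [1] is:

$$\text{Find } v^*\in\mathcal K \text{ such that } f(v^*,y)\ge 0\quad\text{for all } y\in\mathcal K. \tag{1}$$

Two properties of $f$ are relevant here.

(i) $f$ is *$\gamma$-strongly pseudomonotone* on $\mathcal K$, where $\gamma>0$, if for all $x,y\in\mathcal K$,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2 .$$

(ii) $f$ satisfies the *Lipschitz-type condition* at $(x,y,z)$, with constants $L_1,L_2>0$, if
$$f(x,z)\le f(x,y)+f(y,z)+L_1\|x-y\|^2+L_2\|y-z\|^2. \tag{2}$$

Korpelevich's extragradient method [2] was extended to problem (1) in [3]. For variational inequalities, Censor et al. [4] replaced the feasible set in its second step by a half-space. For strongly pseudomonotone bifunctions, Hieu [5] avoided any knowledge of $L_1$ and $L_2$ by using step sizes $\zeta_n>0$ with

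$$\lim_{n\to\infty}\zeta_n=0,\qquad \sum_n\zeta_n=+\infty. \tag{3}$$

Following work on variational inequalities [6,7], Kumam and Muangchoo [8] combined these ideas with inertia and relaxation. Their main result [8, Theorem 1] is the strong convergence of the resulting method, which is Algorithm 1 below.

Their proof follows the energy method of Alvarez and Attouch [9] (see also [10,11]), which is based on a quantity of the form
$$\|u_n-v^*\|^2-\theta_n\|u_{n-1}-v^*\|^2+c_n\|u_n-u_{n-1}\|^2 .$$
It shows in turn that this energy decreases, that the iterates are bounded, that their increments are square-summable, that $\|u_n-v^*\|$ has a limit, and that the limit is zero.

The shortest alternative we know is the analysis of quasi-contractive inertial iterations by Maulén et al. [12, Proposition 8 and Theorem 9]. They show that an energy of the same form contracts, provided the inertia is non-decreasing and consecutive parameters satisfy a coupling inequality. A second recursion then recovers the distance from the energy. To apply their result to Algorithm 1, one would still need a one-step estimate and a check of the parameters.

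In this paper, the one-step estimate and the parameter check are followed only by the triangle inequality. We attach a segment $[u_n,z_n]$ to each iterate. Each endpoint of the next segment is a convex combination of a point of the current segment and a point that has been moved toward $v^*$. The largest distance from the segment to $v^*$ therefore contracts. We need no quadratic energy, no summability of increments and no lemma on real sequences.

We prove the theorem of [8] under the assumptions that its proof uses. Three of them are not printed in its statement: the relaxation parameters are at most $1$, condition (2) also holds when $x$ or $z$ lies outside $\mathcal K$, and the half-space is built from the subgradient in the optimality condition. Remark 1 locates each of them in [8].

Several ingredients have precedents. Inequality (9) below is the standard opening step for extragradient methods, as in [3,8]. Extrapolated auxiliary points such as $z_n$ are familiar from accelerated gradient methods [13], and inertial iterations can be written as averaging schemes, as in [14, Section 3.3]. Obtaining norm bounds by rewriting a scheme as convex combinations is a classical technique for time-stepping methods [15,16]. We have not found the present segment argument in the literature on inertial methods.

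Section 2 gives the assumptions and one elementary lemma. Section 3 contains the algorithm and the proof. Section 4 presents two examples concerning the hypotheses.

## 2. Preliminaries

We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$. The normal cone to $\mathcal K$ at $x\in\mathcal K$ is
$$N_{\mathcal K}(x)=\{s\in\mathcal H:\langle s,y-x\rangle\le0\text{ for all }y\in\mathcal K\}.$$
The following property of proximal steps is standard.

**Lemma 1.** *Let $\varphi:\mathcal H\to\mathbb R$ be convex, and let $x$ minimize $\varphi+\frac12\|w-\cdot\|^2$ over a convex set $C$. Then*
$$\langle w-x,y-x\rangle\le\varphi(y)-\varphi(x)\quad\text{for all }y\in C. \tag{4}$$

**Proof.** For $\tau\in(0,1]$, compare $x$ with $x+\tau(y-x)$. Minimality and convexity give
$$0\le\tau[\varphi(y)-\varphi(x)]-\tau\langle w-x,y-x\rangle+\tfrac{\tau^2}{2}\|y-x\|^2.$$
Divide by $\tau$ and let $\tau\to0$. □

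As in [8], we assume throughout that problem (1) has a solution $v^*$. The conditions on $f$ are:

- **(C1)** $f(x,x)=0$ for $x\in\mathcal K$, and $f$ is $\gamma$-strongly pseudomonotone on $\mathcal K$;
- **(C2)** inequality (2) holds for all $x,z\in\mathcal H$ and $y\in\mathcal K$;
- **(C3)** $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$ for every $x\in\mathcal H$.

By (C1), the solution is unique.

## 3. Main Results

The method of [8] is as follows.

---

**Algorithm 1.** Relaxed inertial subgradient extragradient method.

**Step 0:** Take $u_{-1},u_0\in\mathcal H$ and parameters $\zeta_n>0$, $\vartheta_n>0$ and $0\le\theta_n\le\theta<1$. Perform Steps 1–4 for $n=0,1,2,\dots$

**Step 1:** Put $w_n=u_n+\theta_n(u_n-u_{n-1})$ and
$$v_n=\arg\min_{y\in\mathcal K}\Big\{\zeta_nf(w_n,y)+\tfrac12\|w_n-y\|^2\Big\}.$$

**Step 2:** Take $t_n\in\partial_2f(w_n,v_n)$ with $w_n-\zeta_nt_n-v_n\in N_{\mathcal K}(v_n)$, and put
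$$\mathcal H_n=\{z\in\mathcal H:\langle w_n-\zeta_nt_n-v_n,z-v_n\rangle\le0\}.$$

**Step 3:** Put
$$\eta_n=\arg\min_{y\in\mathcal H_n}\Big\{\zeta_nf(v_n,y)+\tfrac12\|w_n-y\|^2\Big\}.$$

**Step 4:** Put $u_{n+1}=(1-\vartheta_n)w_n+\vartheta_n\eta_n$.

---

The algorithm is well defined by standard convex analysis [17]. Under (C3), each $f(x,\cdot)$ is convex and continuous, so the minimizers exist and are unique, and the optimality condition for $v_n$ supplies $t_n$. By construction, $\mathcal K\subset\mathcal H_n$. In [8], the method stops if $v_n=w_n$. In that case (4) shows that $w_n=v^*$, so we omit this test.

Besides (3), the parameter conditions in [8] are that $\{\theta_n\}$ is non-decreasing and that, for some $\vartheta,\delta,\sigma>0$ and $B:=\theta(1+\theta)+\sigma$,

$$\delta>\frac{4\theta B}{1-\theta^2},\qquad \vartheta\le\vartheta_n\le\frac{\delta-\theta(4B+\theta\delta)}{\delta(4B+\theta\delta)}. \tag{5}$$

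**Remark 1.** The proof in [8] uses the following three assumptions without stating them.

(a) The inequality in [8, (17)] requires $\vartheta_n\le1$, which does not follow from (5). Example 1 shows that (5) alone is insufficient.

(b) In [8, (11)], condition (2) is applied at $(w_n,v_n,\eta_n)$, although $w_n$ and $\eta_n$ may lie outside $\mathcal K$. This is the reason for the form of (C2). Example 2 shows that assuming (2) only on $\mathcal K$ is insufficient.

(c) The substitution leading to [8, (9)] requires $v^*\in\mathcal H_n$. The usual choice of $t_n$, written out in Step 2 as in [11], guarantees this. It is the only choice when $f(w_n,\cdot)$ is differentiable. Our proof works for every $t_n\in\partial_2f(w_n,v_n)$ for which $v^*\in\mathcal H_n$, and we make no claim for other choices.

We shall use only the following conditions on the parameters:

$$\zeta_n\to0,\qquad\sum_n\vartheta_n\zeta_n=+\infty,\qquad\sup_n\frac{\vartheta_n}{q^2}<2,\qquad\text{where } q:=\frac{1-\theta}{1+\theta}\in(0,1]. \tag{6}$$

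**Lemma 2.** *Conditions (3) and (5), with $\vartheta_n\le1$, imply (6).*

**Proof.** The first two conditions in (6) follow from (3) and $\vartheta_n\ge\vartheta$. The upper bound in (5) and the Cauchy–Schwarz inequality give
$$1\ge(4B+\theta\delta)\Big(\vartheta_n+\frac\theta\delta\Big)\ge\big(2\sqrt{B\vartheta_n}+\theta\big)^2 .$$
Hence $4B\vartheta_n\le(1-\theta)^2$. Since $B>\theta$,
$$\frac{\vartheta_n}{q^2}=\vartheta_n+\frac{4\theta\vartheta_n}{(1-\theta)^2}\le1+\frac\theta B<2. \qquad\square$$

The next lemma concerns a single extragradient step and does not involve inertia.

**Lemma 3.** *Assume (C1)–(C3). Put $g_n=w_n-\eta_n$, $L=2L_1+L_2$ and $\varepsilon_n=\sqrt{2L\zeta_n}+(L+4\gamma)\zeta_n$. If $\varepsilon_n\le1$, then*

$$\|\eta_n-v_n\|\le\sqrt{2L\zeta_n}\,\|g_n\|\le\|g_n\|, \tag{7}$$

$$\langle g_n,w_n-v^*\rangle\ge(1-\varepsilon_n)\|g_n\|^2+\tfrac12\gamma\zeta_n\|w_n-v^*\|^2. \tag{8}$$

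**Proof.** Drop the index $n$ and put $h=\eta-v$, so that $w-v=g+h$. For $y\in\mathcal H_n$, Lemma 1 gives
$$\langle g,y-\eta\rangle\le\zeta[f(v,y)-f(v,\eta)].$$
Since $\eta\in\mathcal H_n$ and $t\in\partial_2f(w,v)$,
$$\langle g+h,h\rangle\le\zeta\langle t,h\rangle\le\zeta[f(w,\eta)-f(w,v)].$$
Add these inequalities, and use (C2) together with $\|g+h\|^2\le2\|g\|^2+2\|h\|^2$. This yields

$$\langle g,y-v\rangle+\|h\|^2\le\zeta f(v,y)+L\zeta\big(\|g\|^2+\|h\|^2\big),\qquad y\in\mathcal H_n. \tag{9}$$

As $\varepsilon\le1$, we have $L\zeta\le\frac12$, so the choice $y=v$ gives (7).

Now take $y=v^*$. By (C1), $f(v,v^*)\le-\gamma\|v-v^*\|^2$, and therefore
$$\langle g,v-v^*\rangle\ge\gamma\zeta\|v-v^*\|^2-L\zeta\|g\|^2 .$$
From (7) we also have
$$\|v-v^*\|^2\ge\tfrac12\|w-v^*\|^2-\|g+h\|^2\ge\tfrac12\|w-v^*\|^2-4\|g\|^2,$$
$$\langle g,w-v\rangle=\|g\|^2+\langle g,h\rangle\ge\big(1-\sqrt{2L\zeta}\big)\|g\|^2 .$$
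The last three displays give (8). □

**Theorem 1.** *Assume (C1)–(C3), and let $v^*$ solve (1). If the parameters of Algorithm 1 satisfy (6), then $\{u_n\}$, $\{w_n\}$, $\{v_n\}$ and $\{\eta_n\}$ converge strongly to $v^*$. For each of them, the distance to $v^*$ is*

$$O\Big(\exp\Big(-\frac\gamma2\sum_{k<n}\vartheta_k\zeta_k\Big)\Big). \tag{10}$$

*In particular, this holds under the conditions (3) and (5) of [8] with $\vartheta_n\le1$, whether or not $\{\theta_n\}$ is monotone.*

**Proof.** Put $\lambda_n=\vartheta_n/q^2$ and $r_n=w_n-\lambda_ng_n$. By (6), there is an $N$ such that $\varepsilon_n\le\frac12$ and $\lambda_n\le2(1-\varepsilon_n)$ for all $n\ge N$. For such $n$, we have $\gamma\lambda_n\zeta_n<1$, and (8) gives
$$\|r_n-v^*\|^2=\|w_n-v^*\|^2-2\lambda_n\langle g_n,w_n-v^*\rangle+\lambda_n^2\|g_n\|^2\le(1-\gamma\lambda_n\zeta_n)\|w_n-v^*\|^2 .$$
Thus

$$\|r_n-v^*\|\le\big(1-\tfrac12\gamma\lambda_n\zeta_n\big)\|w_n-v^*\|. \tag{11}$$

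Define
$$y_n=u_n+\frac{2\theta_n}{1-\theta}(u_n-u_{n-1}),\qquad z_n=u_n+\frac{2\theta}{1-\theta}(u_n-u_{n-1}).$$
Then

$$u_{n+1}=(1-q^2)\,w_n+q^2\,r_n,\qquad z_{n+1}=(1-q)\,y_n+q\,r_n. \tag{12}$$

The first identity is Step 4. The second follows from the first, because $\frac{1+q}{q}=\frac2{1-\theta}$ and hence
$$z_{n+1}-u_n=\frac{u_{n+1}-u_n}{q}=\frac{1-q^2}{q}(w_n-u_n)+q(r_n-u_n)=(1-q)(y_n-u_n)+q(r_n-u_n).$$

Let $R_n=\max\{\|u_n-v^*\|,\|z_n-v^*\|\}$. Since $0\le\theta_n\le\theta$, both $w_n$ and $y_n$ lie on the segment $[u_n,z_n]$, so they are within distance $R_n$ of $v^*$. In both convex combinations in (12), the point $r_n$ has weight at least $q^2$. The triangle inequality and (11) now give

$$R_{n+1}\le\big(1-\tfrac12q^2\gamma\lambda_n\zeta_n\big)R_n\le e^{-\gamma\vartheta_n\zeta_n/2}R_n,\qquad n\ge N. \tag{13}$$

Hence $R_n$ satisfies the bound (10), which tends to zero by (6). This proves the assertion for $u_n$ and $w_n$.

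Finally, (8) and the Cauchy–Schwarz inequality give $\|g_n\|\le2\|w_n-v^*\|\le 2R_n$ for $n\ge N$. Thus $\|\eta_n-v^*\|\le3R_n$ and, by (7), $\|v_n-v^*\|\le5R_n$. The last sentence of the theorem follows from Lemma 2. □

The application to variational inequalities in [8] follows at once. We write $P_C$ for the metric projection onto $C$.

**Corollary 1.** *Let $G:\mathcal H\to\mathcal H$ be Lipschitz continuous on $\mathcal H$, and suppose that $f(x,y)=\langle G(x),y-x\rangle$ is $\gamma$-strongly pseudomonotone on $\mathcal K$. Let $v^*\in\mathcal K$ satisfy $\langle G(v^*),y-v^*\rangle\ge0$ for all $y\in\mathcal K$. Then Steps 1–3 of Algorithm 1 read*
$$v_n=P_{\mathcal K}\big(w_n-\zeta_nG(w_n)\big),\qquad t_n=G(w_n),\qquad\eta_n=P_{\mathcal H_n}\big(w_n-\zeta_nG(v_n)\big),$$
*and under (6) the four sequences converge strongly to $v^*$ at the rate (10).*

**Proof.** The formulas follow by completing the square, and (C1) and (C3) are clear. If $\ell>0$ is a Lipschitz constant of $G$, then
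$$f(x,z)-f(x,y)-f(y,z)=\langle G(x)-G(y),z-y\rangle\le\tfrac\ell2\|x-y\|^2+\tfrac\ell2\|y-z\|^2 .$$
So (C2) holds and Theorem 1 applies. □

## 4. Illustrative Examples

The following examples justify parts (a) and (b) of Remark 1 and play no role in the proof. In both, we take
$$\mathcal H=\mathbb R,\qquad\mathcal K=\{0\},\qquad\theta_n=\theta=0,\qquad\zeta_n=\frac1{n+1},\qquad u_0=1.$$
Thus $v^*=v_n=0$ and $w_n=u_n$. With $\delta=1$ and $\sigma=\frac18$, condition (5) reduces to $\vartheta\le\vartheta_n\le2$.

**Example 1.** Let $f=0$ and $\vartheta_n=2$. Conditions (C1)–(C3), (3) and (5) all hold. Here $\mathcal H_n=\{z:u_nz\le0\}$ and $\eta_n=0$, so $u_n=(-1)^n$ does not converge. A bound on $\vartheta_n$ beyond (5) is therefore necessary. The example also shows that the strict bound $2$ in (6) cannot be relaxed when $\theta=0$.

**Example 2.** Let $\vartheta_n=1$ and $f(x,y)=G(x)(y-x)$, where $G(0)=-1$ and $G(x)=2xe^x$ for $x\ne0$. Conditions (C1) and (C3) hold, and (2) holds trivially for $x,y,z\in\mathcal K$. We claim that
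$$u_n=1+\sum_{k=1}^n\frac1k .$$
This is true for $n=0$. If it is true for $n$, then $e^{u_n}\ge n+1$, so $\zeta_nG(u_n)\ge2u_n$ and $\mathcal H_n=[0,\infty)$. Consequently $u_{n+1}=\eta_n=u_n+\zeta_n$, which proves the claim. Thus $u_n\to+\infty$, and it is not enough to assume (2) on $\mathcal K$.

## 5. Conclusions

With the tacit assumptions in Remark 1 made explicit, the strong convergence theorem of [8] follows from the one-step estimate (8) and the two convex combinations (12). The argument gives the rate (10), removes the monotonicity of $\{\theta_n\}$, and replaces the positive lower bound on $\vartheta_n$ by $\sum\vartheta_n\zeta_n=+\infty$. It also admits larger relaxation parameters. For $\theta=\frac12$, for example, (5) forces $\vartheta_n<\frac1{12}$, whereas (6) allows $\sup\vartheta_n<\frac29$. We do not claim that (6) is optimal for $\theta>0$.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
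2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
3. Quoc, T.D.; Muu, L.D.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
4. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
5. Hieu, D.V. New extragradient method for a class of equilibrium problems in Hilbert spaces. *Appl. Anal.* **2018**, *97*, 811–824.
6. Thong, D.V.; Hieu, D.V. Inertial extragradient algorithms for strongly pseudomonotone variational inequalities. *J. Comput. Appl. Math.* **2018**, *341*, 80–98.
7. Fan, J.; Liu, L.; Qin, X. A subgradient extragradient algorithm with inertial effects for solving strongly pseudomonotone variational inequalities. *Optimization* **2020**, *69*, 2199–2215.
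8. Kumam, W.; Muangchoo, K. Approximation results for equilibrium problems involving strongly pseudomonotone bifunction in real Hilbert spaces. *Axioms* **2020**, *9*, 137.
9. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
10. Boţ, R.I.; Csetnek, E.R.; Hendrich, C. Inertial Douglas–Rachford splitting for monotone inclusion problems. *Appl. Math. Comput.* **2015**, *256*, 472–487.
11. Izuchukwu, C.; Ogwo, G.N.; Zinsou, B. A new inertial condition on the subgradient extragradient method for solving pseudomonotone equilibrium problem. arXiv:2310.20368, **2023**.
12. Maulén, J.J.; Fierro, I.; Peypouquet, J. Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791, version of August **2023**.
13. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
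14. Jiang, T.; Yang, T.; Chi, Y.; Cutkosky, A.; Kallusky, D.; Defazio, A.; Xiao, L. Optimizers through the lens of fixed-point iterations. arXiv:2612.29715, **2026**.
15. Shu, C.-W.; Osher, S. Efficient implementation of essentially non-oscillatory shock-capturing schemes. *J. Comput. Phys.* **1988**, *77*, 439–471.
16. Hundsdorfer, W.; Ruuth, S.J.; Spiteri, R.J. Monotonicity-preserving linear multistep methods. *SIAM J. Numer. Anal.* **2003**, *41*, 605–623.
17. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
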